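# Sharp Limits on Input-constrained Reach-avoid Coverage for Integrator Chains with Mixed Relative Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping reach-avoid certificates cover more of the safe set as their gains grow, at the price of larger inputs. We determine the best possible exchange between the two. Consider integrator chains with vector relative degree $\{r_1,\dots,r_m\}$, where $\bar r=\max_i r_i\ge2$, with inputs bounded by $U$ and initial output derivatives uniform in a cube. For a generic bounded, smooth, connected safe set with a target strictly inside it, the mean volume of safe outputs from which no input achieves reach-avoid is $(\beta+o(1))U^{-\alpha}$. The exponent $\alpha$ is an explicit function of the relative degrees, and $\beta>0$ is an integral over apparent contours of the safe set. Smooth guidance-barrier functions attain this rate and constant. In contrast, every certificate obtained by subtracting a sum of squares of bounded degree from a fixed polynomial constraint loses volume of order at least $U^{-1/(\bar r-1)}$, whatever its gains, virtual controllers and feedback. This exponent equals $\alpha$ exactly when all relative degrees are equal.

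## I. Introduction

A reach-avoid controller is useful only on the set of initial states for which its guarantee holds, and actuator limits restrict how large that set can be. When a synthesis method leaves part of the safe set uncertified, the designer needs to know whether the plant or the method is responsible.

Exponential control guidance-barrier functions (ECGBFs) [1], [2] certify safety and reachability with one inequality. Backstepping extends barrier certificates to systems of high relative degree [3], [4]. Ding, Yuan and Deka [5] combined these ideas for multi-input multi-output systems with mixed relative degrees. Their certificate is the output constraint minus a weighted sum of squared tracking errors. They observe that larger gains enlarge the certified set and make the input more aggressive [5, Remark 2 and Fig. 5], but do not quantify either effect. A sequel [6] adds input bounds to the same construction.

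Input bounds can also be handled by backup controllers [7], [8] or Hamilton–Jacobi analysis [9], which produce a set for a given bound. Haddad and Halder [10] computed the volume of the forward reach set of integrator chains in terms of the vector relative degree, without an output constraint. To our knowledge, neither the optimal dependence of reach-avoid coverage on the input bound nor the distance of backstepping from that optimum has been determined.

Mixed relative degrees change the answer for a geometric reason. An output of relative degree $k$ needs time and distance of order $\tau=U^{-1/(k-1)}$ to stop. During that time, the outputs of lower relative degree can carry the state away from the boundary. This fails only where all their directions are nearly tangent to the boundary, and each of them then contributes a factor $\sqrt\tau$ to the lost volume. A polynomial penalty of bounded degree cannot concentrate on such a thin region. Our contributions are as follows.

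- For integrator chains and generic smooth bounded safe sets, which need not be convex, we find the exact asymptotics of the volume that every controller loses (Theorem 1). Smooth ECGBFs attain it (Proposition 1).
- For a fixed polynomial constraint, we prove a lower bound for all certificates of backstepping type, explicit in their degree (Theorem 2). Under the single-integrator hypothesis of [5], its exponent in $U$ is sharp for this class (Proposition 2). Mixed relative degrees always produce a gap, and the ratio of the two exponents can be arbitrarily large.

The exponent in Theorem 1 and the bound in Theorem 2 extend to a class of globally feedback linearizable plants (Proposition 3). Theorem 1 resembles the floating-body formula of convex geometry [11], where removing small caps also yields a curvature integral. Proposition 1 uses the density method of Rantzer and Prajna [12], [13], and Theorem 2 uses the tangential Markov inequality of [14].

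*Notations:* We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. The letters $c,K$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the plant, the constraint function and the target. Asymptotic notation refers to $U\to\infty$.

## II. Preliminaries and Background

Consider the feedback-linearized system

$$
y_i^{(r_i)}=u_i,\qquad |u_i|\le U,\qquad i=1,\dots,m, \tag{1}
$$

with $m\ge2$, $r_i\ge1$ and $\bar r=\max_i r_i\ge2$. Its state is $x=(y,w)\in\mathbb R^n$, where $n=\sum_i r_i$ and $w$ collects the derivatives $y_i^{(l)}$, $1\le l<r_i$. The safe set is $\mathcal C=\{y:\psi(y)>0\}$, normalized so that $\psi\le1$, and the target is $\mathcal T\subset\mathbb R^m$.

**Assumption 1.** The following hold throughout.

- The function $\psi$ is smooth, $\{\psi\ge0\}$ is compact, and $\nabla\psi\ne0$ on $\{\psi=0\}$.
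- The set $\mathcal C$ is connected.
- The set $\mathcal T$ is open and nonempty, and $\overline{\mathcal T}\subset\mathcal C$.

Let $\mathcal R_U$ be the set of states from which some measurable admissible input brings $y$ to $\mathcal T$ without leaving $\mathcal C$. This set is open. Let $w$ be uniform on $\mathcal W=[-1,1]^{n-m}$, and define

$$
\ell(\mathcal S)=\mathbb E\,\operatorname{vol}\{y\in\mathcal C:(y,w)\notin\mathcal S\},\qquad L(U)=\ell(\mathcal R_U).
$$

We call the states of $(\mathcal C\times\mathcal W)\setminus\mathcal R_U$ *lost*. No reach-avoid design has loss below $L(U)$.

**Problem 1.** Determine the asymptotics of $L(U)$, and compare them with the smallest loss of a backstepping certificate.

### A. Reach-avoid Certificates

**Definition 1.** A $C^1$ function $\Psi:\mathbb R^n\to\mathbb R$ is an *ECGBF with input bound $U$* if:

- $\mathcal C_\Psi=\{\Psi>0\}$ is a bounded subset of $\mathcal C\times\mathbb R^{n-m}$;
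- for some $\lambda>0$ and some locally Lipschitz admissible feedback, $\dot\Psi\ge\lambda\Psi$ at all states of $\overline{\mathcal C_\Psi}$ with $y\notin\mathcal T$.

Such a function is bounded on $\mathcal C_\Psi$ and grows exponentially until the target is reached. Hence $\mathcal C_\Psi\subseteq\mathcal R_U$, as in [1]. The candidates of [5], [6] have the form

$$
\Psi=\psi(y)-\sum_{i=1}^m\sum_{l=1}^{r_i-1}\frac{\big(y_i^{(l)}-k_l^i\big)^2}{2\mu_l^i}, \tag{2}
$$

with gains $\mu_l^i>0$ and virtual controllers $k_l^i$. We study a larger class.

**Definition 2.** A continuous function $\Psi=\psi(y)-P(y,w)$ is of *backstepping type with degree $D$* if, for each $w$, the function $P(\cdot,w)$ is a polynomial of degree at most $D$ that is nonnegative on $\mathbb R^m$.

When $\psi$ and the $k_1^i$ are polynomials, as in the sum-of-squares synthesis of [5], [6], the recursion produces polynomial $k_l^i$. Then (2) is of backstepping type, with a degree bound independent of the gains and of the coefficients of the $k_1^i$.

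### B. Apparent Contours

Let $\mathcal K=\{r_1,\dots,r_m\}\setminus\{1\}$. For $k\in\mathcal K$, put

$$
d_k=\#\{i:r_i<k\},\qquad \tau_k=U^{-1/(k-1)},\qquad \alpha_k=\frac{1+d_k/2}{k-1}.
$$

Let $\alpha=\min_{k\in\mathcal K}\alpha_k$, and let $\mathcal K^*$ be the set of minimizers. Define

$$
F_k=\big(\psi,(\partial_i\psi)_{r_i<k}\big):\mathbb R^m\to\mathbb R^{1+d_k},\qquad \Sigma_k=F_k^{-1}(0).
$$

Thus $\Sigma_k$ is the contour of $\partial\mathcal C$ seen along the outputs of relative degree below $k$.

**Assumption 2.** For each $k\in\mathcal K$, the derivative $DF_k$ has full row rank on $\Sigma_k$.

This says that the Gauss map of $\partial\mathcal C$ is transverse to finitely many coordinate subspheres. It holds if the Gauss curvature never vanishes. For any $\mathcal C$ it holds after almost every rotation, by parametric transversality, because rotations act transitively on the sphere.

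Under Assumption 2, $\Sigma_k$ is a compact manifold of dimension $m-1-d_k$. The nearest point $\sigma\in\Sigma_k$ and the value of $F_k$ form coordinates near $\Sigma_k$. Uniformly as $F_k\to0$,

$$
dy=\big(J(\sigma)^{-1}+o(1)\big)\,d\sigma\,dF_k,\qquad J=\sqrt{\det(DF_kDF_k^\top)}. \tag{3}
$$

Here $d\sigma$ is surface measure, or counting measure in dimension zero.

For $\sigma\in\Sigma_k$ and $w\in\mathcal W$, define

$$
Q=-\big(\partial_i\partial_j\psi(\sigma)\big)_{r_i,r_j<k},\qquad
a=\sum_{r_i=k}|\partial_i\psi(\sigma)|,\qquad
v=\Big(-\sum_{r_i\ge k}\partial_i\psi(\sigma)\,\dot y_i\Big)_+ .
$$

If $k=\bar r$, then $a>0$ everywhere. Otherwise $a$ vanishes exactly on the next contour, which has smaller dimension. So for almost every $\sigma$ we may define the scaled stopping depth

$$
S=\max_{\theta\ge0}\Big(v\theta-\frac{a\theta^k}{k!}\Big)=\frac{k-1}{k}\Big(\frac{(k-1)!\,v^k}{a}\Big)^{1/(k-1)}. \tag{4}
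$$

When $d_k=0$, we regard $Q$ as positive definite with determinant $1$.

## III. Optimal Reach-avoid Coverage

In this section we compute the loss that the plant itself imposes.

**Theorem 1.** *Under Assumption 1, $L(U)\ge cU^{-\alpha}$ for all large $U$. If Assumption 2 also holds, then*

$$
\lim_{U\to\infty}U^\alpha L(U)=\beta:=\sum_{k\in\mathcal K^*}\beta_k\in(0,\infty),
$$

*where*

$$
\beta_k=\frac{(2\pi)^{d_k/2}}{\Gamma(2+d_k/2)}\int_{\{\sigma\in\Sigma_k:\,Q\succ0\}}\frac{\sqrt{\det Q}}{J}\;\mathbb E\big[S^{1+d_k/2}\big]\,d\sigma. \tag{5}
$$

The proof uses three lemmas. The first exhibits lost states, the second confines most lost states to thin neighborhoods of the contours, and the third decides which states in those neighborhoods are lost.

### A. Lost Caps

Let $h(\nu)=\max_{y\in\overline{\mathcal C}}\nu\cdot y$ and $\delta_0=1/(32\sqrt m)$.

**Lemma 1.** *The following holds for all large $U$. Let $k\in\mathcal K$, and let $\nu$ be any unit vector with $\nu_i=0$ for $r_i<k$. Then every $(y,w)\in\mathcal C\times\mathcal W$ with*

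$$
\nu\cdot y>h(\nu)-\delta_0\tau_k,\qquad \nu\cdot\dot y\ge\tfrac12
$$

*is lost. The first inequality defines a subset of $\mathcal C$ of volume at least $c\tau_k^{(m+1)/2}$. Moreover, $L(U)\ge cU^{-\alpha_k}$.*

*Proof.* For $t\le4\delta_0\tau_k$ we have $\sqrt m\,Ut^k\le t/8$. For every admissible input and large $U$, Taylor's formula gives

$$
\nu\cdot(y(t)-y(0))\ge t/2-Kt^2-\sqrt m\,Ut^k\ge t/4 .
$$

So the output leaves $\mathcal C$ by time $4\delta_0\tau_k$. Until then it stays in the half-space $\nu\cdot y>h(\nu)-\delta_0\tau_k$, which misses $\mathcal T$ because $\overline{\mathcal T}\subset\mathcal C$.

There is $R>0$ such that every boundary point is touched by an interior ball of radius $R$. Let $o_\nu$ be the center of such a ball at a maximizer of $\nu\cdot y$. Its cap of depth $\delta_0\tau_k$ has volume at least $c\tau_k^{(m+1)/2}$ and lies within $\sqrt{2R\delta_0\tau_k}$ of $o_\nu+R\nu$.

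For two directions $\nu,\nu'$, we have $\nu\cdot o_{\nu'}\le h(\nu)-R=\nu\cdot o_\nu$, and likewise with the roles exchanged. Hence $(\nu-\nu')\cdot(o_\nu-o_{\nu'})\ge0$, so

$$
|(o_\nu+R\nu)-(o_{\nu'}+R\nu')|\ge R|\nu-\nu'|.
$$

The caps are therefore disjoint for a $K\sqrt{\tau_k}$-separated family of directions. Such a family can be chosen with at least $c\tau_k^{-(m-d_k-1)/2}$ members. Since $\mathcal W$ contains the unit ball, $\nu\cdot\dot y\ge1/2$ has probability at least $c$. Summing over the caps gives $L(U)\ge c\tau_k^{1+d_k/2}=cU^{-\alpha_k}$. ∎

### B. Braking and Escape Maneuvers

Every rest state $(y,0)$ with $y\in\mathcal C$ belongs to $\mathcal R_U$. Indeed, one can follow slowly a smooth path to $\mathcal T$ that is constant near its endpoints. It therefore suffices to bring the system safely to rest. We superpose two motions.

*Braking.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Given $\Lambda\ge1$, put $b_i=0$ if $r_i=1$, and otherwise

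$$
b_i(t)=\chi\Big(\frac{t}{\Lambda\tau_{r_i}}\Big)\sum_{l=1}^{r_i-1}y_i^{(l)}(0)\frac{t^l}{l!}.
$$

This motion has the prescribed initial derivatives and vanishes for $t\ge\Lambda\tau_{\bar r}$. Suppose $U$ is so large that $\Lambda\tau_{\bar r}\le1$. Leibniz's rule gives $|b_i^{(r_i)}|\le K(\Lambda\tau_{r_i})^{1-r_i}$ for $r_i\geq 2$. Thus, with $K$ independent of $\Lambda$,

$$
|b_i^{(r_i)}|\le KU/\Lambda,\qquad |b(t)|\le2\sqrt m\,\min(t,\Lambda\tau_{\bar r}). \tag{6}
$$

*Escape.* Choose $M\ge1$ such that, for $y\in\overline{\mathcal C}$ and $|\xi|\le1$,

$$
|\nabla\psi(y)|\le M,\qquad \psi(y+\xi)\ge\psi(y)+\nabla\psi(y)\cdot\xi-M|\xi|^2 .
$$

We use the classical convolution of indicator functions

$$
\rho_r=1_{[0,\infty)}*1_{[0,1]}*1_{[0,2]}*1_{[0,4]}*\cdots*1_{[0,2^{r-1}]}.
$$

It is nondecreasing, eventually constant, and equal to $t^r/r!$ on $[0,1]$. Its $r$th derivative is a signed sum of translates of $1_{[0,1]}$ by distinct even integers, so $|\rho_r^{(r)}|\le1$.

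Given $g\in\mathbb R^m$ with $|g|\le M$ and $\delta\in(0,1/2]$, set

$$
e_i(t)=\operatorname{sgn}(g_i)(1-\delta)U\,t_i^{r_i}\rho_{r_i}(t/t_i),
$$

where $t_i$ is chosen so that $e_i(\infty)=g_i/(4M)$. Put $e_i=0$ if $g_i=0$. Then

$$
|e_i^{(r_i)}|\le(1-\delta)U,\qquad c\min(Ut^{r_i},|g_i|)\le|e_i(t)|\le\frac{|g_i|}{4M}. \tag{7}
$$

Also, $|e_i(t)|=(1-\delta)Ut^{r_i}/r_i!$ as long as $Ut^{r_i}\le c|g_i|$.

For large $U$ we have $|b|+|e|\le1$. Using $|b+e|^2\le2|b|^2+2|e|^2$, we obtain for every $\tilde y\in\overline{\mathcal C}$

$$
\psi(\tilde y+b+e)\ge\psi(\tilde y)+\nabla\psi(\tilde y)\cdot e-\tfrac12\sum_i|g_ie_i|-3M|b|. \tag{8}
$$

Define the contour neighborhoods

$$
\mathcal B_k(N)=\big\{y\in\mathcal C:\ \psi\le N\tau_k,\ \ |\partial_i\psi|\le N\sqrt{\tau_k}\ \text{ for }r_i<k\big\}.
$$

**Lemma 2.** *Under Assumption 2, $L(U)\le KU^{-\alpha}$ for large $U$. Moreover, there is $\kappa>0$ such that, for each large $N$ and all $U\ge U_0(N)$, the lost states with $y\notin\bigcup_{k\in\mathcal K^*}\mathcal B_k(N)$ have measure at most $KN^{-\kappa}U^{-\alpha}$.*

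*Proof.* Take $g=\nabla\psi(y)$ and $\delta=1/2$, and fix $\Lambda$ so that braking uses input at most $U/2$. The trajectory $y+b+e$ is admissible and ends at rest. If it is unsafe, (6)–(8) give a time $t\in(0,\Lambda\tau_{\bar r}]$ with

$$
\psi(y)+c\sum_i|g_i|\min(Ut^{r_i},|g_i|)\le Kt .
$$

Round $t$ to the grid $\{2^{-j}\tau_{\bar r}:j\ge0\}$, which changes it by a bounded factor. For a fixed $K_0$ and some grid point $t$, the output $y$ then belongs to

$$
E(t)=\{y\in\mathcal C:\psi\le K_0t,\ |\partial_i\psi|\le K_0\Delta_i(t)\ \forall i\},\qquad \Delta_i(t)=\max\big(\sqrt t,\;t^{1-r_i}/U\big).
$$

By (3) and compactness, there is $\varepsilon_0>0$ such that $\operatorname{vol}F_k^{-1}(B)\le K\operatorname{vol}B$ for every box $B\subseteq[0,\varepsilon_0]\times[-\varepsilon_0,\varepsilon_0]^{d_k}$. Apply this with the largest $k\in\mathcal K$ such that $K_0\Delta_i\le\varepsilon_0$ whenever $r_i<k$. The smallest element of $\mathcal K$ qualifies for large $U$.

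Since $\Delta_i$ is nondecreasing in $r_i$, maximality gives $\Delta_i\ge\varepsilon_0/K_0$ for $k\le r_i<\bar r$. Writing $t=U^{-s}$, we conclude that

$$
\operatorname{vol}E(t)\le Kt\prod_{r_i<\bar r}\min(1,\Delta_i(t))=KU^{-\Phi(s)},
$$

where $s\ge1/(\bar r-1)$ and

$$
\Phi(s)=s+\sum_{r_i<\bar r}\Big(\min\big\{s/2,\;1-(r_i-1)s\big\}\Big)_+ .
$$

The function $\Phi$ is piecewise linear. It is concave between consecutive nodes $s_k=1/(k-1)$, $k\in\mathcal K$, and has slope at least $1$ beyond the last node. At $s_k$, the summands with $r_i\ge k$ vanish. For the others, $1-(r_i-1)s_k=(k-r_i)s_k>s_k/2$. Thus $\Phi(s_k)=\alpha_k$, and the right slope at $s_k$ is $1+d_k/2>0$.

A nonconstant concave function on an interval has no interior minimum. Hence $\Phi\ge\alpha$, with equality only at the nodes of $\mathcal K^*$. By piecewise linearity, $\Phi(s)\ge\alpha+\kappa\min_{k\in\mathcal K^*}|s-s_k|$ for some $\kappa>0$. Therefore

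$$
\operatorname{vol}E(t)\le KU^{-\alpha}\max_{k\in\mathcal K^*}\min(t/\tau_k,\;\tau_k/t)^\kappa . \tag{9}
$$

Summing (9) over the grid proves the first claim.

For the second, put $N'=N/K_0\ge1$. The grid points that are not within a factor $N'$ of any $\tau_k$, $k\in\mathcal K^*$, contribute at most $KN^{-\kappa}U^{-\alpha}$. Suppose instead that $t$ is within a factor $N'$ of $\tau_k$. For $r_i<k$ and large $U$, we have $t^{1-r_i}/U\le(N')^{\bar r}\tau_k\le\sqrt{\tau_k}$. Hence $E(t)\subseteq\mathcal B_k(N)$. ∎

### C. The Limit Near a Contour

**Lemma 3.** *Fix $k\in\mathcal K$, $\sigma\in\Sigma_k$ with $a>0$, $w\in\mathcal W$, $z>0$ and $\gamma\in\mathbb R^{d_k}$. Write $\tau=\tau_k$. Suppose $y^U\to\sigma$ and $F_k(y^U)=(\tau z,\sqrt\tau\,\gamma)$.*

*(i) Suppose there is $\zeta\in\mathbb R^{d_k}$ such that $\phi(\omega)=\omega\,\gamma\cdot\zeta-\frac12\omega^2\zeta^\top Q\zeta$ is nonnegative on $[0,1]$ and $z+\phi(1)>S$. Then $(y^U,w)\in\mathcal R_U$ for large $U$.*

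*(ii) If $Q\succ0$ and $z+\frac12\gamma^\top Q^{-1}\gamma<S$, then $(y^U,w)$ is lost for large $U$.*

*Proof.* Call the coordinates with $r_i<k$ fast and the others slow. Error terms may depend on all the fixed data.

(i) Regard $\zeta$ as a vector in the fast coordinates, and set

$$
\tilde y(t)=y^U+\sqrt\tau\,\omega(t)\zeta,\qquad \omega(t)=1-\chi(t/t_f),\qquad t_f=\tau^{1+1/(2k)} .
$$

This motion uses input $O(\sqrt\tau\,t_f^{1-k})=O(U\tau^{1/(2k)})=o(U)$. Uniformly in $t$,

$$
\psi(\tilde y(t))=\tau\big[z+\phi(\omega(t))+o(1)\big]>0 .
$$

Choose $\delta\in(0,1/2]$ with $z+\phi(1)>(1-\delta)^{-1/(k-1)}S$. Build $e$ from $g_i=\partial_i\psi(\sigma)$ for $r_i=k$ and $g_i=0$ otherwise. Let $\Theta$ be a constant to be fixed below, and take $\Lambda\ge2\Theta$ so large that braking uses input at most $\delta U$. For large $U$, the trajectory $y(t)=\tilde y(t)+b(t)+e(t)$ is admissible, starts at $(y^U,w)$, and ends at rest. We check that it is safe.

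First let $t\ge\Theta\tau$. Since $\nabla\psi(\tilde y)\to\nabla\psi(\sigma)$, we have $\nabla\psi(\tilde y)\cdot e\ge\frac34\sum_i|g_ie_i|$ for large $U$. Also $g\neq0$ and $Ut^k\ge\Theta^{k-1}t$. So (6)–(8) give

$$
\psi(y(t))\ge\psi(\tilde y(t))+c_\sigma\min(\Theta^{k-1}t,1)-6M\sqrt m\,\min(t,\Lambda\tau_{\bar r}),
$$

where $c_\sigma>0$ is independent of $\Theta$ and $\Lambda$. Fix $\Theta$ with $c_\sigma\Theta^{k-1}\ge6M\sqrt m$. The right side is then positive for large $U$.

Now let $t=\theta\tau$ with $\theta\le\Theta$. The braking cutoffs of the slow coordinates still equal $1$, and $e_i=\operatorname{sgn}(g_i)(1-\delta)\tau\theta^k/k!$. The fast components of $\nabla\psi(\sigma)$ vanish, and $|b|+|e|=O(\tau)$. Hence, uniformly in $\theta$,

$$
\psi(y(t))\ge\tau\Big[z+\phi(\omega(t))-v\theta+(1-\delta)\frac{a\theta^k}{k!}+o(1)\Big].
$$

For $t\le t_f$ we have $\theta=o(1)$, so the bracket is at least $z+o(1)$. For $t\ge t_f$, (4) shows that it is at least $z+\phi(1)-(1-\delta)^{-1/(k-1)}S+o(1)$. Both bounds are positive for large $U$.

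(ii) Here $S>0$, so $v>0$. Let $\theta_*$ be the maximizer in (4). Choose $\varepsilon\in(0,1)$ with

$$
z+\frac{\gamma^\top Q^{-1}\gamma}{2(1-\varepsilon)}<S .
$$

Choose $R_0>0$ such that the ball of radius $3R_0$ about $\sigma$ misses $\mathcal T$, and such that on this ball the fast block of the Hessian of $\psi$ is at most $-(1-\varepsilon)Q$.

For any admissible input, split $y(t)-y^U$ into its fast part $\xi'$ and its slow part $\xi''$. For $t=\theta\tau$ with $\theta\le\theta_*$, Taylor's formula gives, uniformly over inputs,

$$
|\xi''|=O(\tau),\qquad \nabla\psi(\sigma)\cdot\xi''\le\tau\big[-v\theta+a\theta^k/k!+o(1)\big].
$$

Expand $\psi$ first in $\xi''$ and then in $\xi'$. As long as $|\xi'|\le R_0$,

$$
\psi(y(t))\le\tau\Big[z-v\theta+\frac{a\theta^k}{k!}+o(1)\Big]+\big(\sqrt\tau\,\gamma+O(\tau)\big)\cdot\xi'-\frac{1-\varepsilon}{2}\,\xi'^\top Q\xi' . \tag{10}
$$

For large $U$, the right side is negative when $|\xi'|=R_0$. So a safe trajectory has $|\xi'|<R_0$ and does not reach $\mathcal T$ up to time $\theta_*\tau$. At that time, maximizing (10) over $\xi'$ gives

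$$
\psi\le\tau\Big[z-S+\frac{\gamma^\top Q^{-1}\gamma}{2(1-\varepsilon)}+o(1)\Big]<0 .
$$

Thus the state is lost. ∎

*Proof of Theorem 1.* The lower bound follows from Lemma 1. Now assume Assumption 2, fix $k\in\mathcal K^*$ and $N$, and parametrize $\mathcal B_k(N)$ by the nearest point $\sigma$ and $F_k=(\tau_kz,\sqrt{\tau_k}\,\gamma)$.

If $Q\succ0$, take $\zeta=Q^{-1}\gamma$ in Lemma 3. Then $\phi(\omega)=(\omega-\omega^2/2)\gamma^\top Q^{-1}\gamma\ge0$, and the two parts of the lemma decide every case except equality.

Otherwise there is $\zeta_0\ne0$ with $\zeta_0^\top Q\zeta_0\le0$. Whenever $\gamma\cdot\zeta_0\ne0$, a large multiple of $\zeta_0$ or $-\zeta_0$ satisfies part (i).

So for almost every $(\sigma,w,z,\gamma)$, the indicator of being lost converges to the indicator of

$$
Q\succ0,\qquad z+\tfrac12\gamma^\top Q^{-1}\gamma<S . \tag{11}
$$

By (3) and bounded convergence, the lost states over $\mathcal B_k(N)$ have measure $(\beta_k(N)+o(1))U^{-\alpha}$. Here $\beta_k(N)$ is the expected integral of $J^{-1}$ over (11), restricted to $0<z\le N$ and $|\gamma_i|\le N$. For fixed $\sigma$ and $w$ with $Q\succ0$, the set of all $(z,\gamma)$ with $z>0$ satisfying (11) has volume

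$$
\frac{(2\pi)^{d_k/2}}{\Gamma(2+d_k/2)}\sqrt{\det Q}\;S^{1+d_k/2}.
$$

Hence $\beta_k(N)$ increases to $\beta_k$.

If $k'>k$ and $a(\sigma)>0$, the parametrized point eventually lies outside $\mathcal B_{k'}(N)$. By bounded convergence again, the overlaps of these neighborhoods have volume $o(U^{-\alpha})$. Lemma 2 now gives

$$
\sum_{k\in\mathcal K^*}\beta_k(N)\le\liminf U^\alpha L(U)\le\limsup U^\alpha L(U)\le\sum_{k\in\mathcal K^*}\beta_k(N)+KN^{-\kappa}.
$$

Let $N\to\infty$. The limit is positive by Lemma 1 and finite by Lemma 2. ∎

Theorem 1 allows arbitrary open-loop inputs. Next we show that requiring a smooth feedback and a smooth certificate costs no volume. The argument combines a density [12], [13] with a discounted integral along trajectories, as in [2].

**Proposition 1.** *For all $U,\varepsilon>0$ there is a smooth ECGBF $\Psi$ with input bound $U$ and a smooth feedback such that $\ell(\mathcal C_\Psi)\le L(U)+\varepsilon$.*

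*Proof.* Write (1) as $\dot x=A_0x+B_0u$, where $\operatorname{tr}A_0=0$. Choose a compact set $\mathcal S_0\subset\mathcal R_U$ with $\ell(\mathcal S_0)\le L(U)+\varepsilon/2$. Cover it by finitely many open balls such that the closure of the $j$th ball is steered safely into the target by one admissible input $u^j$ at one time $t_j>0$.

Let $\varphi_j(0,\cdot)\geq0$ be smooth and positive exactly on the $j$th ball, and let $\varphi_j(t,\cdot)$ be its transport under $u^j$. Put

$$
\varrho=\sum_j\int_0^{t_j}\varphi_j\,dt,\qquad \eta=\sum_j\int_0^{t_j}u^j\varphi_j\,dt,\qquad X=\varrho A_0x+B_0\eta .
$$

These functions are smooth and compactly supported over $\mathcal C$. They satisfy $|\eta_i|\le U\varrho$, and $\varrho>0$ on $\mathcal S_0$. The transport equation gives

$$
\operatorname{div}X=\sum_j\varphi_j(0,\cdot)-\sum_j\varphi_j(t_j,\cdot).
$$

Outside the target, this divergence is nonnegative, and it is positive at points of $\mathcal S_0$.

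The set $\{\varrho>0\}$ is invariant under $X$, because $X$ vanishes off it. Let $\mathcal Z$ consist of its points whose forward orbits never enter the target. The time-one map sends the bounded set $\mathcal Z$ into itself. By Liouville's formula, its Jacobian is at least $1$ on $\mathcal Z$ and exceeds $1$ on $\mathcal Z\cap\mathcal S_0$. Hence $\mathcal Z\cap\mathcal S_0$ is null.

On $\{\varrho>0\}$, the feedback $\eta/\varrho$ has the same orbits as $X$. Each finite orbit segment lies in $\{\varrho>\varepsilon'\}$ for some $\varepsilon'>0$. So for small $\varepsilon'$, the smooth admissible feedback $(1-\chi(\varrho/\varepsilon'))\eta/\varrho$ achieves reach-avoid from a compact set $\mathcal S_1$ with $\ell(\mathcal S_1)\le L(U)+\varepsilon$. Let $\pi_t$ be its closed-loop flow, which is complete.

Fix $\lambda>0$. For $x\in\mathcal S_1$, choose $t_x>0$ at which its trajectory has safely reached the target. Take a smooth bump function $\vartheta\ge0$ that is positive at $\pi_{t_x}(x)$. Choose its support inside the target, and so small that its backward orbits stay safe for time $t_x$. Then

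$$
\Psi_x=\int_0^{t_x}e^{-\lambda t}\,\vartheta\circ\pi_t\,dt
$$

is smooth, compactly supported over $\mathcal C$, and positive at $x$. Integration by parts gives

$$
\dot\Psi_x=\lambda\Psi_x+e^{-\lambda t_x}\vartheta\circ\pi_{t_x}-\vartheta,
$$

which is at least $\lambda\Psi_x$ outside the target. A finite sum of such functions is positive on $\mathcal S_1$. Subtracting half its minimum on $\mathcal S_1$ gives $\Psi$. ∎

## IV. Limits of Reach-avoid Backstepping

We now turn to certificates of backstepping type. We use the following theorem of Bos, Levenberg, Milman and Taylor [14]; see also [15, Theorem 9].

*If $\mathcal M$ is a compact nonsingular real algebraic variety, there is a constant $K_{\mathcal M}$ such that the tangential gradient of every polynomial $p$ satisfies*

$$
\max_{\mathcal M}|\nabla_{\mathcal M}\,p|\le K_{\mathcal M}\deg(p)\max_{\mathcal M}|p| . \tag{12}
$$

In particular, a nonnegative polynomial of degree at most $D$ is at least half its maximum on some geodesic ball of radius $c/D$.

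**Theorem 2.** *Let $\psi$ be a polynomial satisfying Assumption 1. There are $c,U_0>0$ with the following property. For all $U\ge U_0$ and all integers $D\ge1$, every $\Psi$ of backstepping type with degree $D$ and $\mathcal C_\Psi\subseteq\mathcal R_U$ satisfies*

$$
\ell(\mathcal C_\Psi)\ge c\,D^{1-m}\,U^{-1/(\bar r-1)} .
$$

*Proof.* Write $\tau=\tau_{\bar r}$, and choose $i$ with $r_i=\bar r$. Fix $w\in\mathcal W$ with $\dot y_i\ge1/2$, an event of probability $1/4$. Put

$$
p=P(\cdot,w),\qquad Z=\{y\in\mathcal C:p\ge\psi\}.
$$

It suffices to prove $\operatorname{vol}Z\ge c\tau D^{1-m}$.

By Lemma 1, $Z$ contains the part of $\mathcal C$ where $y_i$ is within $\delta_0\tau$ of its maximum. So $\operatorname{vol}Z\ge c\tau^{(m+1)/2}$. This settles the case $D^2\tau\ge c_0$, where $c_0\in(0,1]$ is a constant to be fixed in Step 3. Assume from now on that $D^2\tau<c_0$.

*Step 1: a global bound on the penalty.* Let $T_D$ be the Chebyshev polynomial. By convexity on $[1,\infty)$ and $T_D'(1)=D^2$, we have $T_D(1+2D^{-2})\ge3$. Therefore

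$$
G(t)=\frac{1-T_D(1-2t)/T_D(1+2D^{-2})}{t+D^{-2}}
$$

is a polynomial of degree $D-1$ with $\frac23\le(t+D^{-2})G(t)\le\frac43$ on $[0,1]$.

Consider the compact nonsingular hypersurface $\mathcal M=\{(y,s):\psi(y)=s^2\}$ and the polynomial $p(y)G(s^2)$, whose degree is at most $3D$. Suppose its maximum on $\mathcal M$ is at least $8/3$. By (12), it is at least $4/3$ on a geodesic ball of radius $c/D$, and on this ball $p\ge\psi$.

The projection $(y,s)\mapsto y$ is at most two-to-one on $\mathcal M$ and has Jacobian at least $c|s|$. The tangential gradient of $s$ does not vanish on $\{s=0\}$, so $|s|\ge c/D$ on a fixed fraction of the ball. Thus $\operatorname{vol}Z\ge cD^{-m-1}\ge c\tau D^{1-m}$, as required.

We may therefore assume that the maximum is below $8/3$, which gives

$$
p\le4(\psi+D^{-2})\quad\text{on }\overline{\mathcal C}. \tag{13}
$$

*Step 2: variation along normals.* Let $\nu(\sigma)$ be the inward unit normal. Choose $R>0$ such that $(\sigma,t)\mapsto\sigma+t\nu(\sigma)$ embeds $\partial\mathcal C\times[0,R]$ in $\overline{\mathcal C}$, with $ct\le\psi\le Kt$. Since $p$ is nonnegative on each line,

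$$
p(\sigma+t\nu(\sigma))=|q(t)|^2
$$

for a complex polynomial $q$ of degree at most $D/2$. By (13), $|q(Rs^2)|\le K(|s|+1/D)$ on $[-1,1]$.

The polynomial $\Pi(s)=(q(Rs^2)-q(0))/s$ is odd and has degree at most $D$. It satisfies $|\Pi|\le K$ for $1/(4D)\le|s|\le1$. Let $H=\max_{[-1,1]}|\Pi|$. Bernstein's inequality $|\Pi'(s)|\le DH/\sqrt{1-s^2}$ gives

$$
|\Pi(s)|\le2DH|s|\qquad\text{for }|s|\le\tfrac12 .
$$

In particular, $|\Pi|\le H/2$ for $|s|\le1/(4D)$, so $H\le K$. Substituting back, we obtain a constant $K_1$, independent of $c_0$, such that

$$
\Big|\sqrt{p(\sigma+t\nu(\sigma))}-\sqrt{p(\sigma)}\Big|\le K_1Dt,\qquad 0\le t\le R/4 . \tag{14}
$$

*Step 3: spreading along the boundary.* Let $\sigma_*$ maximize $y_i$ on $\overline{\mathcal C}$. The point at depth $\delta_0\tau/2$ on its normal belongs to $Z$, so $p\ge\psi\ge c\tau$ there. Since $D\tau\le\sqrt{c_0\tau}$, we can fix $c_0$ so small that (14) gives $\sqrt{p(\sigma_*)}\ge2c_1\sqrt\tau$ for a constant $c_1>0$.

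By (12) on $\partial\mathcal C$, we have $\sqrt p\ge c_1\sqrt\tau$ on a subset of $\partial\mathcal C$ of area at least $cD^{1-m}$. Let $\sigma$ lie in this subset, and let $0<t\le c_2\tau$ with $c_2$ a small constant. By (14),

$$
\sqrt{p(\sigma+t\nu)}\ge(c_1-K_1c_2)\sqrt\tau\ge\sqrt{Kc_2\tau}\ge\sqrt{\psi(\sigma+t\nu)} .
$$

These points lie in $Z$ and fill a volume of at least $c\tau D^{1-m}$. ∎

The hypothesis $\mathcal C_\Psi\subseteq\mathcal R_U$ does not mention a controller. So the bound also applies when the backstepping feedback is replaced by an optimization-based one.

We next show that the exponent is sharp for the class in Definition 2. The construction is a high-gain design with a power of a quadratic penalty. Its hypothesis follows from Assumption 1 and the requirement in [5] that $\psi$ be an ECGBF for the single integrator.

**Proposition 2.** *Let $\psi$ be a polynomial with $\nabla\psi\ne0$ on $\overline{\mathcal C}\setminus\mathcal T$, and let $j\ge1$ be an integer. For all large $U$ there is an ECGBF with input bound $U$, of backstepping type with degree $2j\deg\psi$, such that*

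$$
\ell(\mathcal C_\Psi)\le K_j\,U^{-1/(\bar r-1+1/(2j))}.
$$

*Proof.* Constants may depend on $j$. For a small $\varepsilon>0$ and $r_i\ge2$, put

$$
z^i_1=\dot y_i-\partial_i\psi,\qquad z^i_l=\varepsilon^{l-1}y_i^{(l)}\quad(2\le l<r_i).
$$

Let $\varepsilon^{r_i-1}u_i$ be a fixed linear function of $z^i$ that stabilizes a chain of $r_i-1$ integrators. For $r_i=1$, set $u_i=\partial_i\psi$. Then $|\dot y-\nabla\psi|\le|z|$, and over $\overline{\mathcal C}$

$$
|\varepsilon\dot z-Hz|\le K\varepsilon(1+|z|)
$$

with a fixed Hurwitz matrix $H$. Let $V=z^\top Yz$, where $H^\top Y+YH=-I$. For small $\varepsilon$, Young's inequality gives $\varepsilon\dot V\le-\frac12|z|^2+K\varepsilon^2$.

Take $\Psi=\psi-\varepsilon\Lambda V^j$, and let $g_0=\min_{\overline{\mathcal C}\setminus\mathcal T}|\nabla\psi|^2>0$. Treating $|z|^2\ge4K\varepsilon^2$ and its complement separately, we obtain over $\overline{\mathcal C}\setminus\mathcal T$

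$$
\dot\Psi\ge g_0-K|z|+c\Lambda|z|^{2j}-K\Lambda\varepsilon^2 .
$$

Fix $\Lambda$ so that the two middle terms sum to at least $-g_0/4$ for all $z$. For small $\varepsilon$, it follows that $\dot\Psi\ge g_0/2\ge(g_0/2)\Psi$.

The set $\{\Psi\ge0\}$ is compact. On it $|z|\le K\varepsilon^{-1/(2j)}$, so $|u_i|\le K\varepsilon^{1-\bar r-1/(2j)}$. Choose $\varepsilon$ so that this bound equals $U$, and saturate the feedback at $U$.

Finally, $V\le K$ on $\mathcal C\times\mathcal W$. Hence $\ell(\mathcal C_\Psi)\le\operatorname{vol}\{0<\psi\le K\varepsilon\}\le K\varepsilon$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\psi$ be a polynomial with no critical point in $\overline{\mathcal C}\setminus\mathcal T$. The best decay exponent of the loss among all ECGBFs is $\alpha$. Among families of backstepping type with degree bounded in $U$, the supremum of the decay exponents is $1/(\bar r-1)$. The two agree if and only if $r_1=\dots=r_m$. A family of backstepping type with loss $O(U^{-\alpha})$ must have degree*

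$$
D\ge c\,U^{(\alpha-1/(\bar r-1))/(m-1)},
$$

*where $c$ also depends on the implied constant in the loss.*

*Proof.* For $k<\bar r$ in $\mathcal K$, we have $\alpha_k\ge1/(k-1)>1/(\bar r-1)$. Also, $\alpha_{\bar r}>1/(\bar r-1)$ exactly when $d_{\bar r}>0$. The rest follows from Theorems 1 and 2 and Propositions 1 and 2. ∎

The exponent $\alpha$ and the bound of Theorem 2 persist when the input bound is imposed before feedback linearization.

**Proposition 3.** *Replace (1) by $(y_i^{(r_i)})_{i=1}^m=f(x)+A(x)u$ on $\mathbb R^n$, with $|u_i|\le U$. Suppose $f$ and $A$ are locally Lipschitz, $|f(x)|\le K(1+|x|)$, and $A$ and $A^{-1}$ are bounded. Then the lower bound in Theorem 1 and all of Theorem 2 remain valid. Under Assumption 2, also $L(U)\le KU^{-\alpha}$ for large $U$.*

*Proof.* By Grönwall's inequality, trajectories from $\mathcal C\times\mathcal W$ satisfy $|x|\le KU$ on $[0,1]$. On that interval they solve (1) with bound $KU$. So Lemma 1 holds with a smaller $\delta_0$, and both lower bounds use the dynamics only through that lemma.

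For the upper bound, apply the proof of Lemma 2 to (1) with bound $cU$. Outside a set of measure $O(U^{-\alpha})$, it gives safe trajectories that can be continued to rest in $\mathcal T$ forever. The Landau–Kolmogorov inequality on the half-line,

$$
\|y_i^{(l)}\|_\infty\le K\|y_i\|_\infty^{1-l/r_i}\|y_i^{(r_i)}\|_\infty^{l/r_i},
$$

shows that $|x|=o(U)$ along them. The input $u=A^{-1}\big((y_i^{(r_i)})_i-f\big)$ realizes them, and it is admissible for small $c$ and large $U$. ∎

**Remark 1.** Theorem 2 keeps $\psi$ fixed as $U$ grows, and it does not cover penalties that are non-polynomial in $y$. Proposition 3 excludes zero dynamics and singular decoupling matrices, such as that of the Dubins car at zero speed.

## V. Examples

In this section we evaluate the results in closed form. The target is any set satisfying Assumption 1. All boundaries below have nonzero Gauss curvature, so Assumption 2 holds.

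**Example 1.** Let $\psi=1-y_1^2-y_2^2$. If $r_1<r_2=k$, then $\Sigma_k=\{(0,\pm1)\}$, $J=4$ and $Q=a=2$. Formula (5) becomes

$$
\beta_k=\frac{4\sqrt2}{3}\cdot\frac{2(k-1)}{5k-2}\Big(\frac{k-1}{k}\big((k-1)!\big)^{1/(k-1)}\Big)^{3/2}.
$$

If $r_1=r_2=2$, the contour is the whole circle, and

$$
\beta_2=\frac1{12}\int_0^{2\pi}\frac{d\theta}{|\cos\theta|+|\sin\theta|}=\frac{\sqrt2}{3}\ln(1+\sqrt2).
$$

| Relative degrees | Optimal loss, leading term | Lower bound for bounded-degree backstepping |
|---|---|---|
| $\{2,2\}$ | $\approx0.415\,U^{-1}$ | $c\,U^{-1}$ |
| $\{1,2\}$ | $\frac16\,U^{-3/2}$ | $c\,U^{-1}$ |
| $\{2,3\}$ | $\approx0.531\,U^{-3/4}$ | $c\,U^{-1/2}$ |

The simulations in [5] all have relative degrees $\{2,2\}$, the only row in which the exponents agree.

**Example 2.** Let $\mathcal C$ be the track $1<|y|<2$, with relative degrees $\{2,3\}$. The contour $\Sigma_3$ has four points. At the two points on the inner wall we have $Q<0$, so the obstacle costs nothing at leading order. The outer points give $\sqrt2$ times the constant for the unit disc, so the leading term of $L(U)$ is approximately $0.751\,U^{-3/4}$.

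**Example 3.** Let $\psi=1-|y|^2$, and consider the input bound needed to lose volume at most $\varepsilon$.

The relative degrees $\{2,4,4\}$ are those of the position of a quadrotor linearized at hover. Here $\alpha=1/2$. The optimal input bound is of order $\varepsilon^{-2}$, while bounded-degree backstepping needs at least $c\,\varepsilon^{-3}$.

For an arbitrarily large gap, take one output of relative degree $k\ge3$ and $2k-4$ outputs of relative degree $2$. Then $\alpha_2=\alpha_k=1$. An input bound of order $\varepsilon^{-1}$ suffices, as for a double integrator, while bounded-degree backstepping needs at least $c\,\varepsilon^{-(k-1)}$.

## VI. Conclusion

For integrator chains in a generic smooth bounded safe set, we determined the exact rate and constant at which the reach-avoid set fills the safe set as the input bound grows. Smooth ECGBFs attain both. Bounded-degree certificates of backstepping type, built on a fixed polynomial constraint, miss the optimal rate by a power of the input bound whenever the relative degrees are mixed. The certificates of Proposition 1 are not obtained by a scalable computation. It remains open to attain the optimal rate with a synthesis that, like [5], optimizes only over the output space.
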